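# Low tubal rank tensor recovery along a continuous scan at the optimal rate. The Lissajous threshold in optical coherence tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

An optical coherence tomograph reads the tubes of a third-order tensor along a curve, whereas the sharp guarantees for completion assume independent positions. We show that independence is unnecessary. Suppose that each sweep, given the earlier ones, covers the field evenly on average and crosses rows and columns transversally. Then $O(\mu r\log n)$ sweeps suffice to recover a $\mu$-incoherent $n\times n\times n$ tensor of tubal rank $r$. In the worst case no set of tubes does better, even one chosen with knowledge of the tensor.

We then determine how long a single Lissajous scan must run, in terms of its frequency ratio $\alpha$ and its frequency jitter $\sigma\gtrsim n^{-3/2}$. For bounded rank and coherence, the number of periods is $\max_{q\ge1}(\operatorname{dist}(q\alpha,\mathbb Z)+q^2\sigma^2)^{-1}$, up to one logarithm. For the golden ratio and failure probability $1/n$, its exact order is $\sigma^{-2/3}\log n$.

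**Keywords:** Tensor completion, t-SVD, dependent sampling, Lissajous scan, Burer–Monteiro factorisation

## 1. Introduction

In optical coherence tomography (OCT), two galvanometer mirrors steer a beam over a tissue. Each position returns a depth profile, which is one tube of the volume. Assoweh, Chrétien and Tamadazte [1] proposed to shorten the acquisition by reading few tubes and completing the volume as a tensor of low tubal rank [13]. Adapting [8], they state that a Burer–Monteiro objective has no spurious local minimum once about $\mu^4r^6\kappa^6n\log n$ independent tubes are read, where $\kappa$ is the condition number. They also point out that the mirrors allow geometrically constrained protocols.

Their theory does not cover such protocols, and the difference matters. A path through $n\log n$ independent positions is more than $n^{3/2}$ pixels long [2], so most of the saving is lost in travel. Continuous trajectories are therefore preferred in practice [12].

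For independent entries of a matrix, the question is now settled. After [9, 6, 7], Hariri [10] and Yan et al. [19] proved that nuclear norm minimisation needs only $O(\mu rn\log n)$ entries, and [11] attains this rate with a nonconvex algorithm. The proofs in [10, 19] use trace moments of independent indicators and U-statistics of independent draws, respectively.

Less is known for dependent positions. The guarantee of [4] for masks with a spectral gap needs stronger incoherence and order $nr^2$ entries. Unions of full rows and columns can be completed by skeleton decompositions [17, 11], which do not apply to oblique curves. For sparse vectors, sampling by independent blocks is analysed in [5].

We prove the optimal rate for scans with arbitrary dependence inside each sweep and only a conditional moment assumption between sweeps. The second feature lets us treat a single Lissajous curve. Its phase needs about $\sigma^{-2}$ periods to forget its initial value, yet $\sigma^{-2/3}\log n$ periods can suffice. Recovery may therefore occur before any two periods are nearly independent.

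Our dual certificate is built one sweep at a time, by a nonlinear feedback rule that makes a potential decay geometrically. This refines the golfing scheme of Gross [9]. The use of row norms follows Chen [6], and hyperbolic cosine potentials for matrices appear in [21]. The key new step is the feedback rule of Lemma 4.

### 1.1. The completion problem

Let $\mathcal M^\star\in\mathbb R^{n_1\times n_2\times n_3}$ and $\Omega\subset[n_1]\times[n_2]$. The map $\mathcal P_\Omega$ keeps the tubes, or matrix entries, indexed by $\Omega$ and sets the others to zero. We consider the convex program

$$\min\ \|\mathcal M\|_{\rm TNN}\quad\text{s.t.}\quad\mathcal P_\Omega\mathcal M=\mathcal P_\Omega\mathcal M^\star.\tag{1}$$

Its Burer–Monteiro form, over $\mathcal U\in\mathbb R^{n_1\times k\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times k\times n_3}$, is

$$\min\ \tfrac12(\|\mathcal U\|_F^2+\|\mathcal V\|_F^2)\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal U*\mathcal V^\top)=\mathcal P_\Omega\mathcal M^\star.\tag{2}$$

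For data corrupted by a noise $\mathcal E$, we take $\lambda>0$ and use

$$F_\lambda=\tfrac12\|\mathcal P_\Omega(\mathcal U*\mathcal V^\top-\mathcal M^\star-\mathcal E)\|_F^2+\tfrac\lambda2(\|\mathcal U\|_F^2+\|\mathcal V\|_F^2).\tag{3}$$

### 1.2. Plan of the paper

Sections 2 and 3 define the scans and the tensors. Section 4 states the results, and Section 5 draws consequences for OCT. Section 6 lists what remains open. The main proofs are in Section 7.

## 2. Preliminaries

### 2.1. Notations

Put $n=\max(n_1,n_2)\ge2$. For a matrix $A$, the operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Its $i$-th row is $A_i$ and its adjoint is $A^*$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, and $A\circ B$ is the entrywise product. The distance from a real $x$ to $\mathbb Z$ is $|x|_{\mathbb T}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

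### 2.2. Scanning protocols

**Definition 1 (Transversal scan).** Let $\Gamma_1,\dots,\Gamma_m\subset[n_1]\times[n_2]$ be random sets, called sweeps, adapted to a filtration $(\mathcal F_t)$. The scan is *$b$-transversal* if there are $\mathcal F_t$-measurable nonnegative matrices $R_t$, supported on $\Gamma_t$, such that for all $i,j,t$,

$$\mathbb E[(R_t)_{ij}\mid\mathcal F_{t-1}]\ge1,\qquad\sum_j(R_t)_{ij}\le bn_2,\qquad\sum_i(R_t)_{ij}\le bn_1.\tag{4}$$

Necessarily $b\ge1$. Independent uniform positions, one per sweep, have $b=n$. Independent uniform wrapped diagonals of a square have $b=1$. Programs (1)–(3) do not use the weights $R_t$.

**Definition 2 (Lissajous scan).** A *waveform* is an even, 1-periodic, Lipschitz function $w$ with $w(0)=0$, $w(\frac12)=1$ and $w'>0$ almost everywhere on $(0,\frac12)$. Examples are $\sin^2\pi\theta$ and $2|\theta|_{\mathbb T}$. Fix $\alpha\in[1,2]$, $\sigma\in[0,1]$ and $\varphi\in\mathbb R$. Let $S$ be the linear interpolation of a standard Gaussian random walk started at $0$. At time $\theta$ the beam is at

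$$\big(w(\theta),\,w(\Phi(\theta))\big),\qquad\Phi(\theta)=\varphi+\alpha\theta+\sigma S(\theta).$$

Divide the unit square into $n\times n$ equal pixels. A scan of $P$ periods reads the pixels visited for $0\le\theta\le P$.

Thus the frequency of the second mirror is redrawn in each period, with mean $\alpha$ and standard deviation $\sigma$. For $\sigma>0$ put

$$\tau=\tau(\alpha,\sigma)=\max_{q\in\{1,2,\dots\}}\ \frac1{|q\alpha|_{\mathbb T}+q^2\sigma^2}.\tag{5}$$

Dirichlet's theorem gives $q\le\sigma^{-2/3}$ with $|q\alpha|_{\mathbb T}\le\sigma^{2/3}$. Hence $\tau\ge\frac12\sigma^{-2/3}$ for every $\alpha$. The golden ratio satisfies $|q\alpha|_{\mathbb T}\ge1/(3q)$, and so has $\tau\le3\sigma^{-2/3}$.

## 3. Background on tensors and the tubal algebra

Let $\hat{\mathcal A}^{(f)}$, $f\in\mathbb Z/n_3\mathbb Z$, be the frontal slices of $\mathcal A$ after the discrete Fourier transform along its tubes. The t-product $\mathcal A*\mathcal B$ multiplies these slices, and the transpose $\mathcal A^\top$ takes their adjoints [13]. We have

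$$\|\mathcal A\|_F^2=\frac1{n_3}\sum_f\|\hat{\mathcal A}^{(f)}\|_F^2,\qquad\|\mathcal A\|_{\rm TNN}:=\frac1{n_3}\sum_f\|\hat{\mathcal A}^{(f)}\|_*.$$

**Definition 3.** For $r,\mu\ge1$, let $\mathsf T(r,\mu)$ be the class of real tensors each of whose Fourier slices has rank at most $r$ and a compact SVD $X\Sigma Y^*$ with

$$\|X_i\|^2\le\mu r/n_1,\qquad\|Y_j\|^2\le\mu r/n_2\qquad\text{for all }i,j.$$

Tube sampling applies the same mask to every Fourier slice [20], which is why incoherence is imposed on each slice. Problems (1)–(3) split into independent matrix problems indexed by $0\le f\le n_3/2$. These are real when $f\equiv-f$ and complex otherwise. The objectives and the Euclidean metric split with the same positive weights. Local minimality and lower bounds on the Hessian therefore pass to each slice.

## 4. Main results

**Theorem 4.1.** *Fix $\mathcal M^\star\in\mathsf T(r,\mu)$ and $\delta\in(0,1)$. Consider a $b$-transversal scan with*

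$$m\ge Cb\,\mu r\log(nn_3/\delta).$$

*With probability at least $1-\delta$, the tensor $\mathcal M^\star$ is the unique solution of (1) for every $\Omega\supset\Gamma_1\cup\dots\cup\Gamma_m$.*

*Proof.* See Section 7.3. ∎

For $n_3=1$ and one independent position per sweep, this gives the rate of [10, 19].

**Theorem 4.2.** *Let $\Omega$ be read by a Lissajous scan of $P$ periods, with $n_1=n_2=n\ge C$. The constants depend only on the waveform.*

1. *If $\sigma>0$ and $P\ge C\tau\,\mu r\log(nn_3/\delta)$, then any fixed $\mathcal M^\star\in\mathsf T(r,\mu)$ is the unique solution of (1) with probability at least $1-\delta$.*
2. *Suppose that $\sigma\ge Cn^{-3/2}$ and $P\le c\tau$, or that $\sigma<Cn^{-3/2}$ and $P\le cn$. Then some fixed nonzero $\mathcal M^\star\in\mathsf T(1,C)$ satisfies $\mathbb P(\mathcal P_\Omega\mathcal M^\star=0)\ge9/10$.*
3. *If $\alpha=(1+\sqrt5)/2$ and $\sigma\ge Cn^{-3/2}$, then some fixed nonzero $\mathcal M^\star\in\mathsf T(1,C)$ satisfies $\mathbb P(\mathcal P_\Omega\mathcal M^\star=0)\ge\exp(-C\sigma^{2/3}P)$ for every $P$.*

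*Proof.* See Section 7.4. ∎

When the scan reads only zeros, no method can distinguish $\mathcal M^\star$ from $-\mathcal M^\star$. Take the golden ratio, the class $\mathsf T(1,C)$, $n_3\le n$ and $\delta=1/n$. Parts 1 and 3 then give the exact order $P\asymp\sigma^{-2/3}\log n$.

**Theorem 4.3.** *Let $n_1=n_2=n_3=n\ge C$, $\mu\ge2$ and $\mu r\le\sqrt n$. There is one tensor $\mathcal M^\star\in\mathsf T(r,\mu)$ with the following property. For every $\Omega$ with $|\Omega|\le\frac1{12}\mu rn\log n$, another tensor of $\mathsf T(r,\mu)$ agrees with $\mathcal M^\star$ on $\Omega$.*

*Proof.* See Section 7.5. ∎

For matrices, well-designed masks replace $\log n$ by $\log r$ [11]. Theorem 4.3 excludes such a gain for cubic volumes, even for adaptive designs.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.1 or of Theorem 4.2(1), the following holds with probability at least $1-\delta$. Let $d$ be the largest number of positions of $\Omega$ in a row or column, and let $k\ge25rd$.*

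1. *Every local minimiser of (2) satisfies $\mathcal U*\mathcal V^\top=\mathcal M^\star$.*
2. *Suppose that $\max_f\|\mathcal P_\Omega\hat{\mathcal E}^{(f)}\|_F\le\sqrt n\,\lambda$. Then every critical point of (3) with $\nabla^2F_\lambda\succeq-\frac\lambda{20r}I$ satisfies $\|\mathcal U*\mathcal V^\top-\mathcal M^\star\|_F\le33n^{3/2}\lambda$.*

*Proof.* See Section 7.6. ∎

## 5. Application to optical coherence tomography

### 5.1. Choice of the mirror frequencies

A scan of $P$ periods has expected length $O(nP)$ in pixels. With jitter of order one, a cubic volume is recovered from a single continuous curve of length $O(\mu rn\log n)$. By Theorem 4.3, this order is optimal.

With small jitter, the arithmetic of $\alpha$ matters. A ratio $p/q$ has $\tau\ge(q\sigma)^{-2}$, whereas the golden ratio attains the smallest possible order, $\tau\asymp\sigma^{-2/3}$. Below $\sigma\asymp n^{-3/2}$, no ratio improves on a full raster by more than a constant factor in the worst case.

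### 5.2. Arbitrary shapes

Spirals, rosettes and other patterns can be repeated with random offsets.

**Proposition 1.** *Let $\Omega$ be the union of $m$ independent uniform translates of a nonempty set $\Gamma\subset(\mathbb Z/n\mathbb Z)^2$. Let $\chi$ be the least number of rows and columns that cover $\Gamma$. This scan is $(n/\chi)$-transversal. Conversely, if $m<n/\chi$, then (1) never recovers the all-ones tensor.*

*Proof.* By König's theorem, $\Gamma$ contains $\chi$ positions in distinct rows and columns. Giving their translates the weight $n^2/\chi$ yields (4).

If $m\chi<n$, then $\Omega$ misses a rectangle $I\times J$ with $|I|=un$, $|J|=u'n$ and $u+u'>1$. The derivative of the nuclear norm at the all-ones matrix, in the direction $-1_I1_J^\top$, is $n\big(\sqrt{u(1-u)u'(1-u')}-uu'\big)<0$. ∎

### 5.3. Width of the factors

On a square grid, $d$ can always be reduced by discarding data. Normalise the conditional means in (4) to $1$. The matrix $R_t/(bn)$ is doubly substochastic, so it is the mean of a random partial permutation matrix supported on $\Gamma_t$. Keep only these positions, with weight $bn$.

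The new scan is $b$-transversal, and Lemma 5 gives $d\le2m/b$. At the threshold of Theorem 4.1, a width $k=O(\mu r^2\log(nn_3/\delta))$ therefore suffices. General results for semidefinite programs require a width of order $\sqrt{|\Omega|}$ [3].

## 6. Conclusion and perspectives

A transversal scan loses only a constant factor against the best possible choice of tubes. The cost of a Lissajous scan is governed by the Diophantine quantity (5).

Three questions remain. For $\sigma\ll1$, we have not determined the joint dependence on $\sigma$ and $\mu r$. Corollary 4.4 needs wider factors than the width $r$ used in [1]. Finally, the constants and the noise bound are not optimised, and we report no experiments.

## 7. Proofs of the results

### 7.1. Concentration and trace inequalities

**Lemma 1 (Matrix Freedman inequality [18]).** *Let $N_1,\dots,N_m$ be martingale differences of size $d_1\times d_2$. Suppose that $N_t$, $\mathbb E[N_tN_t^*\mid\mathcal F_{t-1}]$ and $\mathbb E[N_t^*N_t\mid\mathcal F_{t-1}]$ all have norm at most $\gamma$. Then, for $0<u\le1$,*

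$$\mathbb P\Big(\big\|\textstyle\sum_tN_t\big\|\ge um\Big)\le(d_1+d_2)\exp\big(-3u^2m/(8\gamma)\big).$$

We also use the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for Hermitian $A,B$. The Powers–Størmer inequality [16] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$.

### 7.2. Steering one Fourier slice

Dividing each weight by its conditional mean, we may assume equality in the first condition of (4). Put $a=b\mu r\ge1$, $\nu_1=\mu r/n_1$ and $\nu_2=\mu r/n_2$.

Fix a slice $M=X\Sigma Y^*$ of rank $\rho\le r$. For $Z=\binom AB\in\mathbb C^{(n_1+n_2)\times\rho}$ and $N\in\mathbb C^{n_1\times n_2}$, define

$$\mathsf J(Z)=AY^*+XB^*,\qquad\mathsf K(N)=\binom{NY}{(I-YY^*)N^*X}.$$

The range $T$ of $\mathsf J$ is the tangent space at $M$. Its orthogonal projector is $\mathcal P_T=\mathsf J\mathsf K$, with complement $\mathcal P_T^\perp N=(I-XX^*)N(I-YY^*)$. Moreover, $\|\mathsf K(N)\|_F=\|\mathcal P_TN\|_F$ and $\|\mathsf J(Z)\|_F^2\le2\|Z\|_F^2$.

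Let $\nu(i)$ equal $\nu_1$ on the first $n_1$ rows and $\nu_2$ on the others. Put $\psi(s)=\cosh s-1$, and let $\phi(Z)$ be the sum of $\psi$ over the singular values of $Z$. Our norm and potential are

$$\|Z\|_\diamond=\max\Big(\|Z\|,\ \max_i\frac{\|Z_i\|}{\sqrt{\nu(i)}}\Big),\qquad\Psi(Z)=\phi(Z)+\sum_i\nu(i)\,\phi\Big(\frac{Z_i}{\sqrt{\nu(i)}}\Big).$$

The next two lemmas concern one weight matrix $R$, and expectations are conditional on the past.

**Lemma 2.** *Fix $W$ with $\|W\|_\diamond\le1$. Put $H=\mathsf J(W)$, $N=R\circ H-H$ and $\zeta=W+\mathsf K(N)$. Then $\mathbb EN=0$ and $\mathsf J(\zeta)=\mathcal P_T(R\circ H)$. Furthermore,*

$$\|N\|,\ \|\mathbb ENN^*\|,\ \|\mathbb EN^*N\|\le4a,\tag{6}$$

$$\|\zeta\|_\diamond,\ \|\mathbb E\zeta\zeta^*\|,\ \|\mathbb E\zeta^*\zeta\|\le9a,\qquad\mathbb E\|\zeta_i\|^2\le17a\nu(i),\qquad\mathbb E\|\zeta\|_F^2\le5a\|W\|_F^2.\tag{7}$$

*Proof.* The identities are immediate. Incoherence gives $|H_{ij}|\le2\sqrt{\nu_1\nu_2}$ and $\|H\|\le2$. The rows of $H$ have norm at most $2\sqrt{\nu_1}$, and its columns at most $2\sqrt{\nu_2}$.

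The Schur test gives $\|R\circ H\|\le2\sqrt{\nu_1\nu_2}\,b\sqrt{n_1n_2}=2a$. For a unit vector $x$, Cauchy–Schwarz gives

$$\mathbb E\|x^*(R\circ H)\|^2\le\mathbb E\sum_j\Big(\sum_iR_{ij}\Big)\Big(\sum_iR_{ij}|x_i|^2|H_{ij}|^2\Big)\le bn_1\cdot4\nu_1=4a.$$

Centring decreases second moments, and the adjoint is treated in the same way. This proves (6).

Cauchy–Schwarz also gives

$$\Big\|\sum_jR_{ij}H_{ij}Y_j\Big\|^2\le a\sum_jR_{ij}|H_{ij}|^2\le4a^2\nu_1.$$

Hence $\|(NY)_i\|\le4a\sqrt{\nu_1}$ and $\mathbb E\|(NY)_i\|^2\le a\|H_i\|^2\le4a\nu_1$. The symmetric bounds hold for $N^*X$.

Row $j$ of $YY^*N^*X$ equals $(Nz)^*X$, where $z=YY_j^*$ has norm at most $\sqrt{\nu_2}$. By (6), this row has norm at most $4a\sqrt{\nu_2}$ and mean square at most $4a\nu_2$. Thus $\xi=\mathsf K(N)$ satisfies

$$\|\xi\|_\diamond\le8a,\qquad\mathbb E\|\xi_i\|^2\le16a\nu(i),\qquad\mathbb E\|\xi\|_F^2\le2a\|H\|_F^2\le4a\|W\|_F^2.$$

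Applying (6) to the two blocks of $\xi$ bounds $\|\mathbb E\xi\xi^*\|$ and $\|\mathbb E\xi^*\xi\|$ by $8a$. Since $\mathbb E\xi=0$, adding $W$ gives (7). ∎

**Lemma 3.** *In the setting of Lemma 2, for fixed $Z$ and $0<\eta\le1/(9a)$,*

$$\mathbb E\Psi(Z-\eta\zeta)\le\Psi(Z)-\eta\langle\nabla\Psi(Z),W\rangle+a\eta^2\big(10\|W\|_F^2+17\Psi(Z)\big).$$

*Proof.* Let $\tilde Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$, so that $\operatorname{tr}(e^{\tilde Z}-I)=\operatorname{tr}\psi(\tilde Z)=2\phi(Z)$. Golden–Thompson and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give

$$\operatorname{tr}e^{\tilde Z-\eta\tilde\zeta}\le\operatorname{tr}e^{\tilde Z}(I-\eta\tilde\zeta+\eta^2\tilde\zeta^2).$$

Because $\tilde\zeta^2$ is block diagonal, $\operatorname{tr}e^{\tilde Z}\tilde\zeta^2=2\|\zeta\|_F^2+\operatorname{tr}\psi(\tilde Z)\tilde\zeta^2$. Since $\psi(\tilde Z)\succeq0$, we obtain

$$\mathbb E\phi(Z-\eta\zeta)\le\phi(Z)-\eta\langle\nabla\phi(Z),W\rangle+\eta^2\mathbb E\|\zeta\|_F^2+\eta^2\|\mathbb E\tilde\zeta^2\|\,\phi(Z).$$

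The same inequality applies to each row divided by $\sqrt{\nu(i)}$. Multiply the row inequalities by $\nu(i)$, add them to this one, and use (7). ∎

We now need a bounded direction that reduces all large singular values and all large rows at once.

**Lemma 4 (Main).** *For every $Z$ there is a matrix $W$ with*

$$\|W\|_\diamond\le1,\qquad\|W\|_F^2\le\Psi(Z),\qquad\langle\nabla\Psi(Z),W\rangle\ge\Psi(Z)/36.$$

*Proof.* The statement is invariant under right multiplication by a unitary matrix. We may thus assume that $Z$ has orthogonal columns, of norms $y_l$. Put $x_i=\|Z_i\|/\sqrt{\nu(i)}$.

The functions $h(s)=\psi(s)/s^2$ and $g(s)=\sinh(s)/s$ are increasing on $[0,\infty)$. They satisfy

$$h\ge\tfrac12,\qquad\frac{g(s)}{h(s)}=s\coth\frac s2\ge\max(2,s),\qquad h(4s)=\frac{\sinh^2s\cosh^2s}{2s^2}\ge\sinh s.\tag{8}$$

We have

$$\Psi(Z)=\sum_{i,l}|Z_{il}|^2\big(h(x_i)+h(y_l)\big),\qquad\nabla\Psi(Z)_{il}=\big(g(x_i)+g(y_l)\big)Z_{il}.$$

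Let $\Psi_1$ be the sum of $|Z_{il}|^2h(x_i)$ over the pairs with $y_l\le x_i$. Then

$$\|Z\|_F^2\le\Psi(Z)\le\Psi_1+2\phi(Z).\tag{9}$$

*Step 1: large rows.* Put $\bar x_i=\max(1,x_i)$ and $W'_{il}=Z_{il}\,\bar x_i/(\bar x_i^2+y_l^2)$. Then $\|W'\|_F\le\|Z\|_F$ and $\|W'_i\|\le\sqrt{\nu(i)}$. Writing $Z=O\operatorname{diag}(y_l)$ with $\|O\|\le1$, we have

$$W'=\int_0^\infty\operatorname{diag}(\bar x_ie^{-t\bar x_i^2})\,O\,\operatorname{diag}(y_le^{-ty_l^2})\,dt.$$

Each diagonal entry has squared $L^2(dt)$ norm at most $\frac12$, so Cauchy–Schwarz gives $\|W'\|\le\frac12$. All terms of $\langle\nabla\Psi,W'\rangle$ are nonnegative. Keeping those with $y_l\le x_i$ and using (8), we get

$$\langle\nabla\Psi,W'\rangle\ge\Psi_1/2.\tag{10}$$

*Step 2: large singular values.* Let $Z^0$ consist of the columns with $y_l\le1$. For $j\ge1$, let $Z^j$ consist of those with $2^{j-1}<y_l\le2^j$. Split $Z^j=L_j+E_j$, where $E_j$ keeps the rows with $x_i>2^{j+2}$.

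Let $\Pi_j$ be the spectral projector of $E_j^*E_j$ for $[0,1]$. Then $\|E_j\Pi_j\|\le1$ and $\operatorname{rank}(I-\Pi_j)\le\|E_j\|_F^2$. Define $W''$ to have the column blocks $2^{-j}L_j\Pi_j$.

Clearly $\|W''\|_F\le\|Z\|_F$. A nonzero row $i$ occurs only in blocks with $2^{-j}\le4/x_i$, so $\|W''_i\|\le4\sqrt{\nu(i)}$. The matrices $2^{-j}Z^j\Pi_j$ are contractions with orthogonal ranges. Hence $\|W''\|\le1+\sum_j2^{-j}\|E_j\Pi_j\|\le3$.

The part $g(x_i)Z_{il}$ of the gradient pairs nonnegatively with $W''$, since each $\Pi_j$ is a projector. The other part has blocks $G_j=Z^j\operatorname{diag}(g(y_l))$, with $\|G_j\|\le\sinh2^j$. Write $L_j\Pi_j=Z^j-E_j-L_j(I-\Pi_j)$. The three terms satisfy

$$2^{-j}\langle G_j,Z^j\rangle\ge\tfrac12\phi(Z^j),\qquad2^{-j}\langle G_j,E_j\rangle\le\sinh(2^j)\|E_j\|_F^2,$$

$$2^{-j}\langle G_j,L_j(I-\Pi_j)\rangle\le2^{-j}\|G_j\|\,\|L_j\|\operatorname{rank}(I-\Pi_j)\le\sinh(2^j)\|E_j\|_F^2.$$

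The entries of $E_j$ have $x_i>4\cdot2^j\ge y_l$. By (8), $\sum_j\sinh(2^j)\|E_j\|_F^2\le\Psi_1$. Therefore

$$\langle\nabla\Psi,W''\rangle\ge\phi(Z)/2-2\Psi_1.\tag{11}$$

*Step 3.* Take $W=(5W'+W'')/9$. Then $\|W\|_\diamond\le1$ and $\|W\|_F\le\|Z\|_F$. By (10) and (11), $\langle\nabla\Psi,W\rangle\ge(\Psi_1+\phi(Z))/18$. Now apply (9). ∎

The admissible matrices $W$ form a compact convex set. We write $W(Z)$ for its element of least Frobenius norm, which depends measurably on $Z$.

### 7.3. Proof of Theorem 4.1

Let $\Omega=\bigcup_t\Gamma_t$ and $\bar R=m^{-1}\sum_tR_t$. Properties (12) and (13) below persist when $\Omega$ is enlarged. If $\rho=0$, they hold trivially with zero certificates.

**Lemma 5.** *With probability at least $1-Cn^2e^{-cm/a}$, the row and column sums of $\bar R$ are at most $2n$, and*

$$\|H\|_F\le2\sqrt n\,\|\mathcal P_\Omega H\|_F\qquad\text{for all }H\in T.\tag{12}$$

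*Proof.* A normalised row or column sum of $R_t$ lies in $[0,b]$ and has conditional mean $1$. Lemma 1 gives the first claim.

For $H\in T$, write $\mathsf K(H)=\binom AB$. Then

$$\sum_{i,j}(R_t)_{ij}|H_{ij}|^2\le2\sum_{i,j}(R_t)_{ij}\big(\nu_2\|A_i\|^2+\nu_1\|B_j\|^2\big)\le2a\|H\|_F^2.$$

So the operator $H\mapsto\mathcal P_T(R_t\circ H)$ on $T$ lies between $0$ and $2aI$, and its conditional mean is $I$. Lemma 1 with $u=\frac12$ gives $\frac12\|H\|_F^2\le\sum\bar R_{ij}|H_{ij}|^2\le2n\|\mathcal P_\Omega H\|_F^2$. ∎

**Lemma 6.** *Fix a unitary $\rho\times\rho$ matrix $G$, and let $m\ge Ca$. With probability at least $1-Cn^2e^{-cm/a}$, there is a matrix $\Lambda_G$ supported on $\Omega$ with*

$$\mathcal P_T\Lambda_G=XGY^*,\qquad\|\mathcal P_T^\perp\Lambda_G\|\le\tfrac12.\tag{13}$$

*Proof.* Put $\eta=1/(2000a)$ and $s=\eta m/144\ge1$. Start from $Z_0=s\binom{XG}0$. Given $Z_{t-1}$, apply Lemma 2 to $W(Z_{t-1})$ and $R_t$ to obtain $H_t,N_t,\zeta_t$. Set $Z_t=Z_{t-1}-\eta\zeta_t$. By Lemmas 3 and 4,

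$$\mathbb E[\Psi(Z_t)\mid\mathcal F_{t-1}]\le\Big(1-\frac\eta{36}+27a\eta^2\Big)\Psi(Z_{t-1})\le e^{-\eta/72}\,\Psi(Z_{t-1}).$$

Since $\|Z_0\|_\diamond\le s$, we have $\Psi(Z_0)\le2h(s)\|Z_0\|_F^2\le\rho e^s$. Thus $\mathbb E\Psi(Z_m)\le ne^{-s}$.

The matrix $\Lambda'=(\eta/s)\sum_tR_t\circ H_t$ is supported on $\Omega$. Telescoping gives

$$\mathcal P_T\Lambda'=XGY^*-\mathsf J(Z_m)/s,\qquad\mathcal P_T^\perp\Lambda'=\frac{144}m\,\mathcal P_T^\perp\sum_tN_t.$$

The following three bounds hold together with the stated probability:

- $\|\mathcal P_T^\perp\Lambda'\|\le\frac14$, by (6) and Lemma 1;
- $\|\mathsf J(Z_m)\|_F^2\le2\Psi(Z_m)\le1/(64n)$, by Markov's inequality;
- inequality (12).

By duality, (12) provides $\Lambda''$ supported on $\Omega$ with $\mathcal P_T\Lambda''=\mathsf J(Z_m)/s$ and $\|\Lambda''\|_F\le2\sqrt n\,\|\mathsf J(Z_m)\|_F\le\frac14$. Take $\Lambda_G=\Lambda'+\Lambda''$. ∎

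*End of the proof.* The products of a cyclic shift and a modulation form an orthogonal basis of $\mathbb C^{\rho\times\rho}$. It consists of $\rho^2$ unitary matrices and contains $I$. Apply Lemmas 5 and 6 to every slice and every element of this basis. The total failure probability is at most $Cn^4n_3e^{-cm/a}\le\delta$.

On the good event, let $D\ne0$ vanish on $\Omega$. By (12), $\mathcal P_T^\perp D\neq0$. Since $\langle\Lambda_I,D\rangle=0$, the subgradient inequality gives

$$\|M+D\|_*-\|M\|_*\ge\langle XY^*,D\rangle+\|\mathcal P_T^\perp D\|_*\ge\tfrac12\|\mathcal P_T^\perp D\|_*>0.$$

This holds in every slice, which proves the theorem. ∎

### 7.4. Proof of Theorem 4.2

#### 7.4.1. The upper bound

Let $v$ be the Lipschitz constant of $w$, and put $L=\lceil2\tau\rceil\le4\tau$. Part 1 follows from Theorem 4.1 and the next lemma.

**Lemma 7.** *Consecutive blocks of $2L$ periods form a $240v$-transversal scan.*

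*Proof.* By Dirichlet's theorem, there are coprime $p,q$ with $1\le q\le L$ and $|q\alpha-p|<1/L$. Definition (5) then forces $q^2\sigma^2>1/\tau-1/L\ge1/L$. Thus $\varrho:=\sigma\sqrt L$ exceeds $1/q$.

For $0\le u<q$ and $j\in\mathbb Z$, the numbers $up/q-j$ run once through $q^{-1}\mathbb Z$. Also $|u\alpha-up/q|<1/L\le1/q<\varrho$. Consequently, for any real $z$ and any $q$ consecutive integers $t$, at least $q\varrho$ pairs $(t,j)$ satisfy $|t\alpha-j-z|\le2\varrho$.

Measure time from the start of a block, and condition on the past. For an integer $t\in[L,2L)$, the phase $\Phi(t)$ is Gaussian with mean $\Phi(0)+t\alpha$ and variance in $[\varrho^2,2\varrho^2]$. Within $2\varrho$ of its mean, its density is at least $e^{-2}/(\sqrt{4\pi}\varrho)\ge1/(30\varrho)$. The densities $\pi_t$ of $\Phi(t)$ modulo $1$ therefore satisfy, at every point,

$$\frac1L\sum_{t=L}^{2L-1}\pi_t\ \ge\ \frac1L\Big\lfloor\frac Lq\Big\rfloor\frac{q\varrho}{30\varrho}\ \ge\ \frac1{60}.\tag{14}$$

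For $0\le\theta\le1$ we have $\Phi(t+\theta)=\Phi(t)+\alpha_t\theta$. The frequency $\alpha_t$ is independent of $\Phi(t)$, its law does not depend on $t$, and $\mathbb P(\alpha_t\ge1)\ge\frac12$.

Let $\ell_i\ge1/(vn)$ be the time that $w$ spends in the $i$-th pixel interval during one period. Let $O_{ij}$ be the time that the beam spends in pixel $(i,j)$ during those periods $t\in[L,2L)$ with $\alpha_t\ge1$. By (14) and Fubini's theorem, $\mathbb EO_{ij}\ge L\ell_i\ell_j/120$.

Each counted period spends time $\ell_i$ in row $i$. It spends at most $\lceil\alpha_t\rceil\ell_j/\alpha_t\le2\ell_j$ in column $j$. Hence $R_{ij}=120\,O_{ij}/(L\ell_i\ell_j)$ satisfies (4) with $b=240v$. ∎

#### 7.4.2. The lower bounds

**Lemma 8.** *There is $c_0>0$, depending on $w$, with the following property. Let $1\le q\le c_0n$, let $p$ be a nearest integer to $q\alpha$, and put $\beta=q\alpha-p$. Then some fixed nonzero tensor in $\mathsf T(1,C)$, independent of $P$, vanishes on $\Omega$ whenever*

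$$|\beta t+q\sigma S(t)|\le1/32\qquad\text{for }t=1,\dots,P.\tag{15}$$

*Proof.* Note that $q\le p\le2q$. Consider the even, 1-periodic sets

$$\mathsf A=\big\{\theta:\ |q\varphi+p\theta|_{\mathbb T}\ge\tfrac18,\ |q\varphi-p\theta|_{\mathbb T}\ge\tfrac18\big\},\qquad\mathsf B=\big\{\theta:\ |q\theta|_{\mathbb T}\le\tfrac1{16}\big\}.$$

By linear interpolation, (15) gives $|q\Phi(\theta)-q\varphi-p\theta|\le1/32$ on all of $[0,P]$. Thus $\theta\in\mathsf A$ implies $\Phi(\theta)\notin\mathsf B$. Both sets are unions of level sets of $w$, so the beam never enters $w(\mathsf A)\times w(\mathsf B)$.

Within $[0,\frac12]$, each set has measure at least $1/16$ and consists of at most $5q$ intervals. Since $w'>0$ almost everywhere there, each image has measure at least some $c_w>0$. Each image therefore contains at least $c_wn-10q$ whole pixel intervals.

Take $c_0=c_w/20$. We obtain deterministic sets $I,J$, each of size at least $c_wn/2$, such that $\Omega$ misses $I\times J$. Let the first frontal slice of the tensor be $1_I1_J^\top$, and let the others vanish. This tensor belongs to $\mathsf T(1,2/c_w)$. ∎

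*Proof of part 2.* If $P(|\beta|+q^2\sigma^2)\le10^{-5}$, Kolmogorov's maximal inequality shows that (15) has probability at least $9/10$.

When $\sigma\ge Cn^{-3/2}$, take the maximiser $q$ in (5). It satisfies $q^2\sigma^2\le1/\tau\le2\sigma^{2/3}$, so $q\le c_0n$ for $C$ large enough. For smaller $\sigma$, Dirichlet's theorem gives $q\le c_0n$ with $|\beta|\le1/(c_0n)$. Then $|\beta|+q^2\sigma^2=O(1/n)$. In both cases Lemma 8 applies. ∎

*Proof of part 3.* Take a Fibonacci number $q\in[\frac12\sigma^{-2/3},\sigma^{-2/3}]$, so that $|\beta|\le1/q$. Shifting a symmetric set by a vector $z$ multiplies its standard Gaussian measure by at least $e^{-\|z\|^2/2}$. Brownian motion stays in $[-\epsilon,\epsilon]$ up to time $P$ with probability at least $e^{-\pi^2P/(8\epsilon^2)}$. Hence (15) has probability at least

$$\exp\Big(-\frac{P\beta^2}{2q^2\sigma^2}-128\pi^2q^2\sigma^2P\Big)\ge\exp(-C\sigma^{2/3}P).\qquad∎$$

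### 7.5. Proof of Theorem 4.3

We combine the missed-row argument of [22] with a random set system. Put $Q=\mu r$, $n'=\lceil n/Q\rceil$ and $s=\lfloor Q\log n/12\rfloor$. Draw independent uniform $n'$-subsets $S_f\subset[n]$ for $0\le f\le n/2$.

For large $n$, we have $n'/(n-s)\le3/(2Q)\le3/4$. So $S_f$ misses a given $s$-set with probability at least

$$\big(1-3/(2Q)\big)^s\ge e^{-3s/Q}\ge n^{-1/4}.$$

The probability that some $s$-set meets every $S_f$ is at most $n^s\exp(-n^{3/4}/2)<1$. Fix sets $S_f$ for which no such $s$-set exists.

Let the columns of $X$ be normalised indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$. Then $\|X_i\|^2<\mu r/n$. Let the columns of $Y_f$ be normalised indicators of $r$ disjoint $n'$-sets, the first being $S_f$. These sets fit because $rn'\le n/2+r\le n$. Give $\mathcal M^\star$ the slice $XY_f^\top$ at the frequencies $\pm f$.

If $|\Omega|\le Qn\log n/12$, some row $i$ has at most $s$ observed positions. These miss some $S_f$. At the frequencies $\pm f$, replace $X$ by $X+\epsilon e_ie_1^\top$. This changes only the tubes in $\{i\}\times S_f$. For small $\epsilon\ne0$, the new tensor remains in $\mathsf T(r,\mu)$ by continuity. ∎

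### 7.6. Proof of Corollary 4.4

We work in one slice, on the good event of Section 7.3.

#### 7.6.1. Study of the Hessian

We average over projected test directions, a device used for synchronisation in [15, 14].

**Lemma 9.** *Let $U,V$ have $k>3d$ columns. Suppose that*

$$2\langle\Lambda,\dot U\dot V^*\rangle\le\vartheta\,(\|\dot U\|_F^2+\|\dot V\|_F^2)\quad\text{whenever}\quad\mathcal P_\Omega(\dot UV^*+U\dot V^*)=0.$$

*Then $\|\Lambda\|\le\vartheta(k-d)/(k-3d)$. This holds over both $\mathbb R$ and $\mathbb C$.*

*Proof.* Choose orthogonal projectors $\Pi_i,\Pi_j'$ of rank $d$ such that $\Pi_iV_j^*=V_j^*$ and $\Pi_j'U_i^*=U_i^*$ for all $(i,j)\in\Omega$. Take unit vectors $x,y$ with $\langle\Lambda,xy^*\rangle=\|\Lambda\|$. For each $l\in[k]$, the direction

$$\dot U_i=x_ie_l^*(I-\Pi_i),\qquad\dot V_j=y_je_l^*(I-\Pi_j')$$

is admissible. Summed over $l$, the matrices $\dot U\dot V^*$ give $(k-2d)xy^*+B$, where $B_{ij}=x_i\bar y_j\operatorname{tr}\Pi_i\Pi_j'$. The matrix $B$ is a product of two matrices of Frobenius norm $\sqrt d$, so $\|B\|_*\le d$. Summing the hypothesis gives $2(k-3d)\|\Lambda\|\le2\vartheta(k-d)$. ∎

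**Lemma 10.** *Suppose that $k\ge r$, $\Lambda V=U$, $\Lambda^*U=V$ and $\|\Lambda\|\le1+1/(6r)$. Put $D=UV^*-M$ and $e=\|\mathcal P_\Omega D\|_F$. Then*

$$\|\mathcal P_T^\perp D\|_*\le4\langle\Lambda,D\rangle+8\sqrt n\,e.$$

*Proof.* Write $U=X(A+B)+U_\perp$ and $V=Y(A-B)+V_\perp$, with $X^*U_\perp=0$ and $Y^*V_\perp=0$. Put

$$\omega=4\|B\|_F^2+\|U_\perp\|_F^2+\|V_\perp\|_F^2.$$

Then $\|\mathcal P_T^\perp D\|_*=\|U_\perp V_\perp^*\|_*\le\omega/2$. Since $\langle\Lambda,UV^*\rangle=\frac12(\|U\|_F^2+\|V\|_F^2)$, property (13) gives

$$\langle\Lambda-\Lambda_I,UV^*\rangle\ge\omega/4.\tag{16}$$

For each $G$ in the unitary basis, $\|\Lambda_G\|\le1$, so $\|\Lambda_G\|_F\le\sqrt n$. Thus $|\operatorname{tr}G^*X^*DY|\le\sqrt n\,e+\omega/4$. Parseval's identity yields

$$\|X^*DY\|_*\le\sqrt\rho\,\|X^*DY\|_F\le r(\sqrt n\,e+\omega/4).\tag{17}$$

Consider the quadratic form $\mathsf q(U',V')=\langle\Lambda,U'V'^*\rangle-\frac12(\|U'\|_F^2+\|V'\|_F^2)$. It is at most $(\|U'\|_F^2+\|V'\|_F^2)/(12r)$. Its gradient vanishes at every $(UO,VO)$, so it is invariant under translation by such pairs.

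By polar decomposition, choose a contraction $O$ with $AO=(AA^*)^{1/2}$. Evaluating $\mathsf q$ at $(X\Sigma^{1/2},Y\Sigma^{1/2})$ gives

$$\begin{aligned}12r\,\langle\Lambda-\Lambda_I,M\rangle&\le\|X\Sigma^{1/2}-UO\|_F^2+\|Y\Sigma^{1/2}-VO\|_F^2\\&\le2\|\Sigma-AA^*\|_*+2\|B\|_F^2+\|U_\perp\|_F^2+\|V_\perp\|_F^2\\&\le2\|X^*DY\|_*+\omega.\end{aligned}$$

The second line uses Powers–Størmer. The third holds because the Hermitian part of $X^*DY$ is $AA^*-BB^*-\Sigma$.

By (17), $\langle\Lambda-\Lambda_I,M\rangle\le\sqrt n\,e/6+\omega/8$. Subtract this from (16) and use $|\langle\Lambda_I,D\rangle|\le\sqrt n\,e$. We obtain $\omega/8\le\langle\Lambda,D\rangle+2\sqrt n\,e$, which proves the lemma. ∎

#### 7.6.2. End of the proof

For part 2, let $E$ be the slice of the noise and put $\Lambda=\lambda^{-1}\mathcal P_\Omega(E-D)$. Criticality means that $\Lambda V=U$ and $\Lambda^*U=V$. The Hessian form is

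$$\|\mathcal P_\Omega(\dot UV^*+U\dot V^*)\|_F^2-2\lambda\langle\Lambda,\dot U\dot V^*\rangle+\lambda(\|\dot U\|_F^2+\|\dot V\|_F^2).$$

Lemma 9 gives $\|\Lambda\|\le(1+\frac1{20r})(1+\frac1{11r})\le1+\frac1{6r}$. Since $\langle\Lambda,D\rangle\le\sqrt n\,e-e^2/\lambda$, Lemma 10 yields

$$\|\mathcal P_T^\perp D\|_*\le4e(3\sqrt n-e/\lambda).$$

Hence $e\le3\sqrt n\,\lambda$ and $\|\mathcal P_T^\perp D\|_F\le9n\lambda$. By (12), $\|D\|_F\le2\sqrt n(e+9n\lambda)+9n\lambda\le33n^{3/2}\lambda$. Averaging the squares over the slices proves part 2.

For part 1, let $(U,V)$ solve the constrained problem on a closed ball centred at that point. On this ball, minimise

$$\frac1{2\lambda}\|\mathcal P_\Omega(U'V'^*-M)\|_F^2+\frac12\|(U',V')\|_F^2+\|(U',V')-(U,V)\|_F^4.$$

As $\lambda\to0$, every cluster point of the minimisers $(U_\lambda,V_\lambda)$ is feasible. Comparison with $(U,V)$ shows that it equals $(U,V)$. The minimisers are therefore eventually interior, and the first two derivatives of the quartic term tend to zero there.

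Put $\Lambda_\lambda=\lambda^{-1}\mathcal P_\Omega(M-U_\lambda V_\lambda^*)$. Lemma 9 applies with $\vartheta=1+o(1)$, so a subsequence converges to a matrix $\Lambda$ supported on $\Omega$. This limit satisfies the hypotheses of Lemma 10. Here $e=0$ and $\langle\Lambda,D\rangle=0$, so $D\in T$. Finally, (12) gives $D=0$. ∎
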